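# Storage Capacity of Two-Hidden-Layer Feedforward Networks Whose First Layer Is Fixed Before the Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang showed that a two-hidden-layer feedforward network (TLFN) with $2\sqrt{(m+2)N}$ sigmoid neurons can learn any $N$ distinct samples with $m$ outputs. Part of its first hidden layer is fitted to the samples. This paper asks how large the network must be if one first layer, fixed in advance, has to serve *all* sample sets in $\mathbf R^n$. We prove that $2\sqrt{mN}+\tilde O(n+m)$ hidden neurons suffice for zero error, and that almost every first layer of the right size works. Only the weights between the hidden layers and one output gain are adjusted. Conversely, at least $2\sqrt{m(N-1)}+n-m-2$ hidden neurons are necessary. The input dimension thus has an additive cost, whereas with a single hidden layer its cost is known to be multiplicative. The main tool is a new rank theorem: with probability one, a random sigmoid layer has nearly full rank on every sample set at once.**

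***Index Terms*—Hidden layer output matrix, learning capability, prefixed weights, storage capacity, two-hidden-layer feedforward networks (TLFNs).**

## I. Introduction

A hidden layer whose weights never change needs no training, and it can be built into hardware once and reused. The claim that a layer can be fixed has two readings: 1) for each sample set, almost every layer works; and 2) one layer works for every sample set. Only the second covers samples that depend on the layer, and only the second gives a worst-case storage capacity for a fixed device.

Building on Tamura and Tateishi [2], Huang [1] proved that a sigmoid TLFN with $2\sqrt{(m+2)N}$ hidden neurons can learn any $N$ distinct samples $(\mathbf x_i,\mathbf t_i)\in\mathbf R^n\times\mathbf R^m$ with arbitrarily small error. He noted that the input weights can be prefixed. However, his quantizer neurons are placed between the sorted samples, and his random neurons are justified only in the first sense.

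Later results also let the first layer, or its exceptional set, depend on the samples. Yun *et al.* [3] use about $2\sqrt{mN}$ hard-tanh or $4\sqrt{mN}$ ReLU neurons, placed according to the data. Madden [4] uses about $2\sqrt{2mN}$ analytic neurons for generic inputs. The random layers of [5] and [6] succeed with high probability on a perturbed or separated sample set given beforehand.

For single-hidden-layer feedforward networks (SLFNs), the two readings are far apart. In the first sense, $N$ neurons suffice [1]. In the second, Chisholm [7] showed that when $n$ is a power of two, at least $n(N-\alpha(N))+\alpha(N)$ continuous features are needed, where $\alpha(N)$ counts the ones in the binary expansion of $N$. The best uniform guarantee that we know is due to Amir *et al.* [8]. It implies that $2j(n+1)+1$ random sigmoid neurons map any $2j$ inputs to independent vectors. Grouping the samples on this basis leads to TLFNs of size of order $\sqrt{nmN}$.

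This raises a question: *must a TLFN also pay a factor depending on $n$ when its first layer is fixed once for all data?*

We show that it need not. For $N\ge2$, the least number $Q$ of hidden neurons in such a TLFN satisfies

$$2\sqrt{m(N-1)}+n-m-2\;\le\;Q\;\le\;2\sqrt{mN}+O\big(n\ln^3(mnN)+m\ln(mnN)\big). \tag{1}$$

The leading constant is optimal, and the dependence on $n$ is optimal up to logarithms. For fixed $n,m$ and large $N$, the network is smaller than those of [1] and [4], although its first layer never sees the data.

Our method departs from earlier ones in two ways. First, the parameter count of [8] cannot reach (1), because the samples have $nN$ free coordinates and the first layer has only about $n\sqrt{mN}$ parameters. We use instead Ax's theorem [9] on the transcendence of exponentials. Second, the passage from a full-rank Jacobian to arbitrary targets in [4] and [10] doubles the second layer. We treat almost all samples by a degree argument that needs no doubling.

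Section II collects the preliminaries. Section III proves the rank theorem, and Section IV builds the TLFN. Section V gives the lower bound and the storage capacity, and Section VI concludes.

## II. Preliminaries

### A. Prefixed Hidden Layers

Hidden neurons use $g(x)=1/(1+e^{-x})$, applied to vectors entrywise, and output neurons are linear. The first hidden layer has $d$ neurons with parameters $\theta_a=(\mathbf w_a,b_a)\in\mathbf R^{n+1}$. "Almost every layer" refers to Lebesgue measure on $\mathbf R^{(n+1)d}$, so it covers every distribution with a density.

For a set $X\subset\mathbf R^n$ of $N$ inputs, the hidden layer output matrix is the $N\times d$ matrix
$$\mathbf H=[\,g(\mathbf w_a\cdot\mathbf x+b_a)\,]_{\mathbf x\in X,\;a\le d}.$$
A subspace of $\mathbf R^N$ is *rational* if it is spanned by rational vectors. Throughout,
$$\Lambda=\ln(2Nd),\qquad \Delta=30\,n\Lambda^3 .$$

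### B. Known Results

Let $\mathcal O$ be the ring of convergent real power series in $z=(z_1,\dots,z_\tau)$, and let $\mathbb F$ be its fraction field. We write $\operatorname{td}$ for transcendence degree.

*Lemma 2.1 [9]:* If $h_1,\dots,h_q\in\mathcal O$ are linearly independent over $\mathbf Q$ modulo $\mathbf R$, then
$$\operatorname{td}_{\mathbf R}\mathbf R(h_1,\dots,h_q,e^{h_1},\dots,e^{h_q})\ge q+\operatorname{rank}[\partial h_i/\partial z_a].$$

Under the same hypothesis,
$$\operatorname{td}_{\mathbf R(z)}\mathbf R(z,h,e^h)\ge q. \tag{2}$$
To see this, extend $h$ by some $j$ of the $z_a$ to a basis, modulo $\mathbf R$, of the $\mathbf Q$-span of $h$ and $z$. The lemma gives transcendence degree at least $q+j+\tau$. Now discard the $j$ added exponentials.

We also use three standard facts.

1. A semianalytic set is a countable union of analytic manifolds. Through a nonisolated zero of a real analytic map there passes a nonconstant analytic arc of zeros [11].
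2. An odd continuous map from a ball about $0$ in $\mathbf R^N$ to $\mathbf R^N$, with no zero on the boundary, has odd degree (Borsuk's theorem [12]).
3. A valuation on a field extends to every larger field [13].

### C. Two Counting Lemmas

We write $\operatorname{Ent}$ for Shannon entropy with natural logarithms. The first lemma rests on Han's inequality [14].

*Lemma 2.2:* Let $P_0,\dots,P_{n+1}$ be real subspaces of $\mathcal O$ whose dimensions sum to $D$, where $1\le D<\infty$. Let $K_a$ be the kernel of the map $(h_p)\mapsto\sum_p z_a^p h_p$ on $\bigoplus_pP_p$. Then $\sum_{a=1}^{\tau}\dim K_a\le D\ln D$.

*Proof:* Order the monomials by degree and then lexicographically. The nonzero elements of $P_p$ have exactly $\dim P_p$ different least exponents $\alpha\in\mathbf N^\tau$. Let $\mathcal T$ be the set of the $D$ pairs $(\alpha,p)$ so obtained.

Let $D_a$ be the number of values of $\alpha+p\,\mathbf e_a$ on $\mathcal T$, where $\mathbf e_a$ is the $a$th unit vector. Each value is the least exponent of an element of the image of the $a$th map. Hence
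$$\dim K_a\le D-D_a\le D\ln(D/D_a).$$

Draw $(\alpha,p)$ uniformly from $\mathcal T$ and put $\alpha_0=p+\alpha_1+\dots+\alpha_\tau$. Knowing $\alpha+p\,\mathbf e_a$ is equivalent to knowing all $\alpha_b$ with $0\le b\le\tau$ and $b\ne a$. Therefore
$$\ln(D/D_a)\le\operatorname{Ent}(\alpha_a\mid\alpha_b,\ b\ne a)\le\operatorname{Ent}(\alpha_a\mid\alpha_0,\dots,\alpha_{a-1}).$$
By the chain rule, the right sides sum to at most $\ln D$. □

The next lemma says that one chain of subspaces controls the collisions caused by every projection. Its proof adapts the Harder–Narasimhan filtration, in the spirit of the critical subspaces of [15].

*Lemma 2.3:* Let $v_1,\dots,v_q$ be nonzero vectors, repetitions allowed, in a finite-dimensional space $V$ over a field. There are subspaces $V_1\subset\dots\subset V_J=V$ and weights $\mu_j\ge0$ with
$$\sum_j\mu_j\dim V_j\le1+2\ln q$$
and the following property. For every subspace $K$, one can delete at most $q\sum_j\mu_j\dim(K\cap V_j)$ of the vectors so that no survivor lies in $K$, and any two survivors proportional modulo $K$ are proportional.

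*Proof:* Let $\ell$ be the line spanned by a uniformly random $v_i$. Put $Z_K=\ell+K$ and
$$\varphi(K)=\operatorname{Ent}(\ell\mid Z_K)+(1+\ln q)\Pr(\ell\subset K).$$
Then $\varphi$ is monotone and takes finitely many values. Also $\varphi(0)=0$ and $\varphi(V)\le1+2\ln q$.

For each value of $Z_K$, keep only the vectors on its most probable line, and then delete the vectors in $K$. A distribution with largest probability $p$ has entropy at least $\ln(1/p)\ge1-p$. So at most $q\varphi(K)$ vectors are deleted, and it remains to bound $\varphi(K)$.

We first show that
$$\varphi(K)+\varphi(K')\le\varphi(K+K')+\varphi(K\cap K'). \tag{3}$$
Let $\mathcal E$ be the event that $\ell$ lies in $K+K'$ but in neither $K$ nor $K'$. It is determined by $(Z_K,Z_{K'})$. Outside $\mathcal E$ we have $Z_{K\cap K'}=Z_K\cap Z_{K'}$. Thus
$$\operatorname{Ent}(Z_{K\cap K'})\le\operatorname{Ent}(Z_K,Z_{K'})+\Pr(\mathcal E)\ln q.$$
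Each of $Z_K$ and $Z_{K'}$ determines $Z_{K+K'}$, so
$$\operatorname{Ent}(Z_K,Z_{K'})+\operatorname{Ent}(Z_{K+K'})\le\operatorname{Ent}(Z_K)+\operatorname{Ent}(Z_{K'}).$$
Since $\operatorname{Ent}(\ell\mid Z_K)=\operatorname{Ent}(\ell)-\operatorname{Ent}(Z_K)$, the entropy terms violate (3) by at most $\Pr(\mathcal E)\ln q$. The probability terms satisfy it with surplus $(1+\ln q)\Pr(\mathcal E)$. This proves (3).

Starting from $V_0=0$, choose $V_j\supsetneq V_{j-1}$ to maximize the slope
$$\gamma_j=\frac{\varphi(V_j)-\varphi(V_{j-1})}{\dim V_j-\dim V_{j-1}}.$$
Maximality gives $\gamma_1\ge\dots\ge\gamma_J\ge0$. Set $\mu_j=\gamma_j-\gamma_{j+1}$, with $\gamma_{J+1}=0$. For $K_j=K\cap V_j$, inequality (3) yields
$$\varphi(K_j)-\varphi(K_{j-1})\le\varphi(K_j+V_{j-1})-\varphi(V_{j-1})\le\gamma_j\dim(K_j/K_{j-1}).$$
Summing gives $\varphi(K)\le\sum_j\mu_j\dim K_j$, with equality for $K=V$. □

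## III. Rank of a Prefixed Hidden Layer

### A. Linear Independence of Sigmoids

We first convert transcendence into linear independence. Valuations are used as in [16], and the comparison of poles is familiar from [17].

*Lemma 3.1:* Let $\mathbf R\subset U\subset W\subset\mathcal O$ be $\mathbf Q$-subspaces with $W/U$ finite-dimensional, and let $\lambda>0$. Let $\mathbb F_1\subset\mathbb F$ be a field containing $e^U=\{e^u:u\in U\}$. Suppose that every $\mathbf Q$-subspace $U'$ between $U$ and $W$ satisfies
$$\operatorname{td}_{\mathbb F_1}\mathbb F_1(e^{U'})\ge(1-\lambda)\dim_{\mathbf Q}(U'/U). \tag{4}$$
Let $f_1,\dots,f_q\in W\setminus U$, no two proportional over $\mathbf R$. Then, after deleting at most $\lambda q(1+2\ln q)$ indices, the elements $1$ and $g(f_i)$ are linearly independent over $\mathbb F_1$.

*Proof:* Apply Lemma 2.3 over $\mathbf Q$ to the images of the $f_i$ in $W/U$, and write its chain as $V_j=U_j/U$. Choose nested transcendence bases of the fields $\mathbb F_1(e^{U_j})$ over $\mathbb F_1$, the $j$th consisting of elements of $e^{U_j}$.

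Take a monomial valuation, trivial on $\mathbb F_1$, that gives these basis elements $\mathbf Q$-independent values. Extend it to a valuation $\nu$ of $\mathbb F$. The map $h\mapsto\nu(e^h)$ is $\mathbf Q$-linear on $W/U$. By (4), its kernel $K$ satisfies $\dim(K\cap V_j)\le\lambda\dim V_j$. Make the deletion that Lemma 2.3 provides for $K$, and group the survivors by the lines they span in $W/U$.

Consider one line. We can write its members as $f_i=k_i(h+u_i)$ with a common $h\in W$, nonzero integers $k_i$, and $u_i\in U$. The line is not in $K$, so we may choose the sign of $h$ to make $\nu(e^h)>0$. The $u_i$ are distinct because the $f_i$ are not proportional. Since $g(-x)=1-g(x)$, either $g(f_i)$ or $1-g(f_i)$ equals $R_i(e^h)$, where
$$R_i(y)=\frac{(e^{u_i}y)^{|k_i|}}{1+(e^{u_i}y)^{|k_i|}}\in\mathbb F_1(y).$$

A common pole of $R_i$ and $R_{i'}$ would make $e^{u_i-u_{i'}}$ a root of unity. For real series this forces $u_i=u_{i'}$. Hence a nontrivial $\mathbb F_1$-combination of the $R_i$ is a nonzero rational function vanishing at $y=0$. Its value at $e^h$ has valuation $j\,\nu(e^h)$ for some integer $j\ge1$.

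Different surviving lines remain different modulo $K$, so they give different valuations. Nonzero elements of $\mathbb F_1$ have valuation zero. A sum of nonzero terms with distinct valuations cannot vanish, which proves the lemma. □

### B. One Layer for All Sample Sets

*Theorem 3.1:* Almost every layer of $d$ sigmoid neurons has the following property. For every $N$ and every set $X$ of $N$ inputs, the rank $r$ of $\mathbf H$ satisfies
$$(N-r)(d-r)\le\Delta N. \tag{5}$$
More generally, let $E\subset\mathbf R^N$ be any rational subspace, and let $r$ be the rank of the columns of $\mathbf H$ modulo $E$. Then
$$(N-\dim E-r)(d-r)\le\Delta N. \tag{6}$$

*Proof:* There are countably many triples $(N,E,r)$. Fix one that violates (6), and suppose that it occurs for a set of layers that is not null. Put $\tau=d-r$. Then $\tau>30n\Lambda^3$, which implies $d\ge10$, $\Lambda>2$, and $\tau>120n\Lambda$.

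*Step 1: Making the samples functions of the layer.* Let the columns of a rational matrix $\mathbf E$ form a basis of $E$. The pairs $(\theta,X)$ with distinct inputs and $\operatorname{rank}[\mathbf E\ \mathbf H]=\dim E+r$ form a semianalytic set. By Sard's theorem, the projection to $\theta$ is a submersion at some point of one of its manifolds. So near some $\theta^0$ we can choose such an $X$ as an analytic function of $\theta$.

Choose a set $B$ of $r$ neurons whose columns are independent modulo $E$ at $\theta^0$. Number the other neurons $1,\dots,\tau$, and restrict to the family
$$\theta_b=\theta_b^0\quad(b\in B),\qquad\theta_a=\theta_a^0+(z_a,z_a^2,\dots,z_a^{n+1})\quad(a\le\tau).$$
Each input now gives a vector $\hat{\mathbf x}=(\mathbf x(z),1)\in\mathcal O^{n+1}$. No two of these are proportional over $\mathbf R$. For any neuron $c$, write $f_c(\xi)=\theta_c\cdot\xi$.

Over $\mathbb F$, the columns of $\mathbf E$ and those indexed by $B$ span all columns of $[\mathbf E\ \mathbf H]$. For $S\subset X$, let $\kappa(S)$ be the dimension of the space of linear relations among the rows indexed by $S$. Thus $\kappa(X)=N-\dim E-r$. Let $s(S)$ be the dimension of the real span of the $\hat{\mathbf x}$ with $\mathbf x\in S$.

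We will show that every nonempty $S$ has a subset $S'$ with $s(S')\le s(S)/2$ and
$$\kappa(S)\le\kappa(S')+\frac{n\Lambda^2}{\tau}\big(16|S|+10|S\setminus S'|\big). \tag{7}$$
Starting from $X$, at most $1+\log_2N\le1.5\Lambda$ applications reach the empty set. They give $\tau\kappa(X)\le(24\Lambda+10)n\Lambda^2N<\Delta N$, a contradiction.

*Step 2: Choosing a coefficient field.* Let $M$ be the real span of the $\hat{\mathbf x}$ with $\mathbf x\in S$, and let $s=\dim M$. Let $M_0\subset\mathcal O$ be the real span of all their coordinates. The field $\mathbb F_0=\mathbf R(z,M_0)$ has transcendence degree at most $ns$ over $\mathbf R(z)$.

Let $W\subset\mathbb F_0$ be the $\mathbf Q$-span of $\mathbf R$ and all $f_c(\hat{\mathbf x})$ with $\mathbf x\in S$. Define $W_B$ likewise, using only $c\in B$. Since those neurons are frozen, $W_B\subset M_0$. For $\mathbf Q$-subspaces $U$ between $W_B$ and $W$, put
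$$\delta(U)=\dim_{\mathbf Q}(U/\mathbf R)-\operatorname{td}_{\mathbb F_0}\mathbb F_0(e^U).$$
Up to sign, this is a predimension of the kind used in [18]. By (2), $0\le\delta(U)\le ns$.

Set $\lambda=5n\Lambda/\tau$, and choose $U$ to maximize $\delta(U)-\lambda\dim_{\mathbf Q}(U/\mathbf R)$. Comparison with larger subspaces gives (4) for $\mathbb F_1=\mathbb F_0(e^U)$. Comparison with $W_B$ gives $\dim_{\mathbf Q}(U/W_B)\le ns/\lambda$. So the real span $P$ of $M_0$ and $U$ has dimension at most $2ns+ns/\lambda$.

*Step 3: Choosing a neuron.* For $a\le\tau$, let $M_a=\{\xi\in M:f_a(\xi)\in P\}$. Apply Lemma 2.2 with $P_0=P$ and with $P_p$ the $p$th coordinate projection of $M$. Since $\theta_a^0\cdot\xi\in P$, the map
$$\xi\mapsto\Big(-\sum_{p\ge1}z_a^p\xi_p,\ \xi_1,\dots,\xi_{n+1}\Big)$$
embeds $M_a$ in $K_a$. Here $D\le4ns+ns/\lambda\le s\tau/(4\Lambda)$ and $\ln D\le\Lambda$. Therefore $\sum_a\dim M_a\le s\tau/4$, and fewer than $\tau/2$ neurons have $\dim M_a>s/2$.

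The same argument applies to any subspace $V\subset M$, with $P_0$ the span of the coordinates of $V$. Then $D\le4n\dim V\le Nd$, so
$$\sum_a\dim(V\cap\ker f_a)\le4n\Lambda\dim V.$$
Apply Lemma 2.3 over $\mathbf R$ to the vectors $\hat{\mathbf x}\in M$, taking $K=M\cap\ker f_a$ for each $a$. As $1+2\ln N\le2\Lambda$, the numbers of deleted points sum to at most $8n\Lambda^2|S|$. So fewer than $\tau/2$ neurons require more than $16n\Lambda^2|S|/\tau$ deletions.

Fix a neuron $a$ that avoids both exceptional sets, and make its deletion. The surviving series $f_a(\hat{\mathbf x})$ are pairwise nonproportional over $\mathbf R$. Put
$$S'=\{\mathbf x\in S:f_a(\hat{\mathbf x})\in U\}.$$
Its vectors lie in $M_a$, so $s(S')\le s/2$.

*Step 4: Counting relations.* Apply Lemma 3.1 to the survivors outside $S'$. This deletes at most $2\Lambda\lambda|S\setminus S'|=10n\Lambda^2|S\setminus S'|/\tau$ further points. Call the remaining set $S''$.

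The relations among the rows of $S$ are determined by $\mathbf E$ and the columns in $B$. On $S$ these columns have entries in $\mathbb F_1$, so we may count the relations over $\mathbb F_1$. Every such relation $\beta$ also annihilates column $a$:
$$\sum_{\mathbf x\in S}\beta_{\mathbf x}\,g(f_a(\hat{\mathbf x}))=0.$$
The terms from $S'$ lie in $\mathbb F_1$. By Lemma 3.1, a relation supported on $S'\cup S''$ must therefore vanish on $S''$. Hence $\kappa(S)\le\kappa(S')+|S\setminus(S'\cup S'')|$, which is (7). □

Taking $d=N$ in (5) gives a uniform counterpart of [1, Theorem 2.1].

*Corollary 3.1:* For almost every hidden layer of $N$ sigmoid neurons, an SLFN can fit exactly all but at most $\sqrt{30nN\ln^3(2N^2)}$ of *any* $N$ distinct samples by adjusting only its output weights.

Thus the obstruction of [7], which forces about $nN$ neurons, concerns only a vanishing fraction of the samples.

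## IV. Construction of the Network

### A. One Subnetwork With $k$ Second-Layer Neurons

Let $\sigma=g-\tfrac12$, which is odd. Fix real numbers $c_1,\dots,c_k$ that are algebraically independent over $\mathbf Q$; almost every choice is. For weight vectors $\mathbf v=(\mathbf v_1,\dots,\mathbf v_k)\in(\mathbf R^d)^k$, consider the subnetwork whose outputs on $X$ are
$$\Psi(\mathbf v)=\sum_{j=1}^kc_j\,\sigma(\mathbf H\mathbf v_j)\in\mathbf R^X.$$

*Lemma 4.1:* Let $Z\subset X$, and let $\Pi\subset(\mathbf R^d)^k$ be a subspace. Suppose that for all rational subspaces $E_1,\dots,E_k$ of $\mathbf R^Z$,
$$\dim\{\mathbf v\in\Pi:(\mathbf H\mathbf v_j)|_Z\in E_j\text{ for all }j\}\le\max_j\dim E_j. \tag{8}$$
Then $0$ is an isolated solution in $\Pi$ of $\Psi(\mathbf v)|_Z=0$.

*Proof:* Otherwise there is a nonconstant analytic arc $\mathbf v(z)$ of solutions, in one variable $z$, with $\mathbf v(0)=0$. Let $h=(h_1,\dots,h_q)$ be a basis of the additive group generated by the entries of all $(\mathbf H\mathbf v_j(z))|_Z$. Taking every $E_j=0$ in (8) shows that $q\ge1$. The $h_i$ vanish at $0$, so they are $\mathbf Q$-independent modulo $\mathbf R$. Lemma 2.1 gives
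$$\operatorname{td}_{\mathbf R}\mathbf R(h,e^h)\ge q+1. \tag{9}$$

Write $(\mathbf H\mathbf v_j(z))|_Z=\mathbf A_jh$ with integer matrices $\mathbf A_j$, and let $\rho=\operatorname{rank}\sum_jc_j\mathbf A_j$. Algebraic independence of the $c_j$ implies $\rho\ge\operatorname{rank}\mathbf A_j$ for every $j$. Apply (8) with $E_j$ the column space of $\mathbf A_j$. It shows that the arc lies in a subspace of dimension at most $\rho$. The $h_i$ are linear functions of $\mathbf v(z)$, so $\operatorname{td}_{\mathbf R}\mathbf R(h)\le\rho$.

The equations $\sum_jc_j\sigma(\mathbf A_jh)=0$ are rational in the quantities $y_i=e^{h_i}$. At $z=0$, where all $y_i=1$, their Jacobian with respect to $y$ is $\frac14\sum_jc_j\mathbf A_j$. So this Jacobian has rank at least $\rho$ over $\mathbf R(e^h)$, and $\operatorname{td}_{\mathbf R}\mathbf R(e^h)\le q-\rho$. The two bounds add up to $q$, contradicting (9). □

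Theorem 3.1 supplies condition (8) on almost all of the samples.

*Lemma 4.2:* Let the first layer be as in Theorem 3.1, with $k\ge2$ and $d\ge N/k+10\Delta$. Every set $X$ of $N$ inputs has a subset $X_0$ of size at most $4\Delta N/d$ with the following property. For each $Z\subset X\setminus X_0$, some subspace $\Pi$ of dimension $|Z|$ satisfies (8).

*Proof:* For a subspace $V\subset\mathbf R^d$, let $E(V)$ be the smallest rational subspace containing $\mathbf HV$. Choose $V_0$ to maximize $k\dim V-\dim E(V)$. Put $E=E(V_0)$ and $N_0=N-\dim E$.

Comparison with $V=\mathbf R^d$ gives $d-\dim V_0\le N_0/k$. So the rank $r$ of $\mathbf H$ modulo $E$ is at most $N_0/k$, and (6) yields
$$\tfrac12N_0\,(d-N_0/k)\le\Delta N.$$
Since $d-N_0/k\ge10\Delta$, we get $N_0\le N/5$. Then $d-N_0/k\ge d/2$, so $N_0\le4\Delta N/d$. Choose $X_0$ of size $N_0$ so that restriction from $E$ to $\mathbf R^{X\setminus X_0}$ is an isomorphism.

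Let $Z\subset X\setminus X_0$, let $E'\subset\mathbf R^Z$ be rational, and put $V'=\{\mathbf u\in V_0:(\mathbf H\mathbf u)|_Z\in E'\}$. The preimage of $E'$ in $E$ is rational and contains $\mathbf HV'$. Its dimension is $\dim E'+\dim E-|Z|$. Maximality of $V_0$ therefore gives
$$k\dim V'\le k\dim V_0-|Z|+\dim E'.$$

Consequently, the conditions in (8) cut out a subspace of $V_0^k$ of codimension at least $|Z|-\max_j\dim E_j$. The case $E'=0$ also shows that $\dim V_0^k\ge|Z|$. Only countably many subspaces arise in this way. Almost every $\Pi\subset V_0^k$ of dimension $|Z|$ meets each of them in the least possible dimension, and so satisfies (8). □

### B. Grouping the Remaining Samples

In [1], groups are selected by quantizers in the first layer. Here each group will be selected by a hyperplane through its rows of $\mathbf H$. For $G\subset R\subset X$, call $G$ *selectable in $R$* if its rows are independent and their span contains no other row of $R$.

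*Lemma 4.3:* In the setting of Lemma 4.2, $X_0$ is covered by at most
$$L=\lfloor20\Delta N/d^2+\log_2d\rfloor \tag{10}$$
disjoint sets $G_1,G_2,\dots\subset X$, where $G_p$ is selectable in $X\setminus(G_1\cup\dots\cup G_{p-1})$.

*Proof:* Let $R$ be the set of points not yet grouped, and suppose that $R_0=R\cap X_0$ is nonempty. Put $q=\lfloor d/2\rfloor\ge2d/5$. Choose as many independent rows of $R_0$ as possible, but at most $q$, and let $r$ be their number. Let $F$ be the set of points of $R$ whose rows lie in their span. Then $|F\cap R_0|\ge\min(q,|R_0|)$. Applying (5) to $F$ gives $|F|-r\le2\Delta|F|/d\le|F|/5$, so $|F|-r\le r/4$.

The empty set is selectable, because sigmoid rows are nonzero. Let $G$ be a maximal selectable subset of $F$. It is also selectable in $R$. Modulo the span of $G$, the other rows of $F$ fall into at least $r-|G|$ classes of proportional nonzero vectors. No class is a singleton, since its point could be added to $G$. Hence $|F|-|G|\ge2(r-|G|)$, and
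$$|F\setminus G|\le2(|F|-r)\le r/2\le|F\cap R_0|/2.$$

Take $G$ as the next group. It removes at least $\frac12\min(q,|R_0|)$ points of $R_0$. There are thus at most $2|X_0|/q\le20\Delta N/d^2$ steps with $|R_0|\ge q$, followed by at most $\log_2d$ further steps. □

### C. Construction of TLFNs

*Theorem 4.1:* Let $k\ge2$ and $d\ge N/k+10\Delta$, and let $L$ be given by (10). For almost every first hidden layer of $d$ neurons, a TLFN with $mk+(m+1)L$ neurons in its second hidden layer can learn *every* set of $N$ distinct samples $(\mathbf x_i,\mathbf t_i)$ with zero error. Only the weights between the hidden layers and one common output gain $C$ depend on the samples.

*Proof:* Fix a first layer as in Theorem 3.1, and let $X$ be arbitrary. Take the groups of Lemma 4.3, adding empty groups so that there are exactly $L$. Put $Z=X\setminus\bigcup_pG_p$, and take $\Pi$ from Lemma 4.2.

By selectability, there is $\mathbf u_p\in\mathbf R^d$ such that $\mathbf H\mathbf u_p$ vanishes on $G_p$ and at no point of $G_{p+1}\cup\dots\cup G_L\cup Z$. There is also a subspace $Y_p\subset\mathbf R^d$ that $\mathbf y\mapsto(\mathbf H\mathbf y)|_{G_p}$ maps isomorphically onto $\mathbf R^{G_p}$. On the $N$-dimensional space $\Pi\times Y_1\times\dots\times Y_L$, define
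$$\Phi_T(\mathbf v,\mathbf y)=\Psi(\mathbf v)+\sum_{p=1}^L\big[g(\mathbf H(T\mathbf u_p+\mathbf y_p))-g(T\mathbf H\mathbf u_p)\big]\in\mathbf R^X. \tag{11}$$

Let $T\to\infty$. The $p$th bracket equals $\sigma(\mathbf H\mathbf y_p)$ at the samples where $\mathbf H\mathbf u_p=0$, and tends to zero at the others. So $\Phi_T$ converges, uniformly on bounded sets, to an odd continuous map $\Phi_\infty$.

The origin is an isolated zero of $\Phi_\infty$. Indeed, consider a zero close to the origin. On $Z$ only $\Psi$ contributes, so $\mathbf v=0$ by Lemma 4.1. On $G_L$ only the last bracket now contributes, so $\mathbf y_L=0$. Continuing through $G_{L-1},\dots,G_1$ gives $\mathbf y=0$.

Choose a small ball about the origin on whose boundary $\|\Phi_\infty\|\ge2\eta>0$. By Borsuk's theorem, $\Phi_\infty$ has odd degree on this ball. Fix $T$ so that $\|\Phi_T-\Phi_\infty\|<\eta$ there. For every $\mathbf t\in\mathbf R^X$ with $\|\mathbf t\|\le\eta$, the straight-line homotopy from $\Phi_\infty$ to $\Phi_T-\mathbf t$ has no zero on the boundary. Hence $\Phi_T=\mathbf t$ has a solution.

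Finally, choose $C$ so large that each of the $m$ target columns, divided by $C$, has norm at most $\eta$. Solve for each column, and let the corresponding output neuron compute $C\Phi_T$. Each output uses $k+L$ second-layer neurons of its own, and the $L$ neurons with weights $T\mathbf u_p$ are shared. The nonzero output weights are $Cc_j$ and $\pm C$, and each output bias is $-C\sum_jc_j/2$. □

To obtain the upper bound in (1), take $k=\lfloor\sqrt{N/m}\rfloor+2$, and let $d$ be the least positive integer with $d\ge\sqrt{mN}+10\Delta$. Then $(m+1)N/d^2\le2$, so the total number of hidden neurons is at most
$$2\sqrt{mN}+50\Delta+2m+1+(m+1)\log_2d.$$
Since $\ln d=O(\ln(mnN))$, this is the stated bound.

## V. Storage Capacity

The converse holds for every prefixed first layer, even if all later parameters are trained.

*Theorem 5.1:* Let $N\ge2$. Suppose that a TLFN with a fixed first hidden layer of $d$ neurons and a second hidden layer of $l$ neurons can learn every $N$ distinct samples with arbitrarily small error. Then $d\ge n$ and
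$$l\,(d-n+m+2)\ge m(N-1). \tag{12}$$

*Proof:* If $d<n$, the first layer is constant along some line, and two inputs on that line cannot be distinguished. So $d\ge n$.

Place all $N$ inputs on a line orthogonal to $\mathbf w_1,\dots,\mathbf w_{n-1}$. These $n-1$ neurons are constant on the line and can be absorbed into the second-layer biases. The attainable targets in $\mathbf R^{mN}$ are then the image of a smooth map of $l(d-n+2)+m(l+1)$ parameters. If (12) fails, this number is less than $mN$, so the image is null. The image is definable in the real exponential field, which is o-minimal [19]. A null definable set is nowhere dense, so some targets cannot even be approximated. □

The arithmetic–geometric mean inequality turns (12) into the lower bound in (1). Solving (1) for $N$ gives the storage capacity.

*Corollary 5.1:* Fix $n$ and $m$. Among TLFNs with $Q$ hidden neurons and a prefixed first layer, the largest number of arbitrary distinct samples that can be stored is
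$$\frac{Q^2}{4m}\left(1+O\!\left(\frac{\ln^3Q}{Q}\right)\right).$$
Almost every first layer of the appropriate size attains this estimate.

For comparison, the capacity guaranteed in [1], with fitted quantizers, is $Q^2/(4(m+2))$.

The choice of activation function matters. As observed in [8], a fixed piecewise linear layer is affine on some segment. On that segment each second-layer neuron has only two effective parameters, so exact learning requires $l\ge m(N-1)/(m+2)$. The ReLU and hard-tanh networks of [3] therefore have no prefixed counterpart of size $O(\sqrt N)$.

## VI. Conclusion

We have shown that a sigmoid TLFN with $2\sqrt{mN}+\tilde O(n+m)$ hidden neurons can store all sets of $N$ distinct samples using one first layer. The network has these features:

1. its first layer can be drawn at random and works even for samples chosen with knowledge of it;
2. its output layer is prefixed up to one gain;
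3. it learns with zero error;
4. for fixed $n$ and $m$, it uses asymptotically one adjustable weight per stored number;
5. its size is optimal in the leading term, and in the additive dependence on $n$ up to logarithms.

These results concern existence with exact real weights. They give no training algorithm and no bound on $T$ or $C$, and with the present constants the neuron count improves on [1] only for very large $N$. Whether the logarithmic factors in (1) and (5) can be removed remains open.
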